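# Undecidability in Discounted Markov Decision Processes with Utility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when an exactly optimal policy can be computed for a finite Markov decision process with rational data and expected utility constraints. The utilities and the discount factor are fixed, and the discount factor is rational and not the reciprocal of an integer. Let $g$ and $h$ be any two $C^2$ utilities with positive derivatives that are not affinely related. We prove that no algorithm finds even an optimal first action for maximizing the expectation of $g$ under an upper bound on that of $h$. This covers every pair of exponential utilities with different risk sensitivities. The same holds without constraints for every continuous utility that changes from strictly convex to strictly concave at some point. For group decision problems with computable, nonpolynomial analytic utilities on $\mathbf R$ we obtain a dichotomy, valid for almost every choice of the members' wealth scales, which are supplied by an oracle. An exact algorithm exists if and only if, for each $n\ge1$, the $n$th derivatives of all the utilities have one common sign.

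**Keywords**—Markov decision processes, Utility constraints, Discount criterion, Exponential utility, Undecidability, Constrained optimal policy.

## 1. INTRODUCTION AND PROBLEM FORMULATION

When several people share the reward of one Markov decision process (MDP), each may value it by a different utility function. Kadota, Kurano and Yasuda [1] modelled this by maximizing one expected utility of the discounted reward under bounds on the others. They proved a saddle-point theorem and described the constrained optimal policies through the optimal action sets of a Lagrangian utility. Their paper ends with the case of two exponential utilities and leaves open how to compute such a policy.

In this paper we show that exact computation is impossible in that case and far beyond it. For rational discount factors other than $1/2,1/3,\dots$, one upper constraint destroys solvability whenever the two utilities are $C^2$, have positive derivatives and represent different preferences. The obstruction is a change of sign in a derivative, of any order, of the Lagrangian utility. For computable nonpolynomial analytic utilities with generic scales, we prove that there is no other obstruction.

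Dynamic programming with a general utility is developed in [2,3]. With one exponential utility, a finite MDP has an optimal policy that is stationary from some time on [4–6]. Approximate methods for constrained problems are given in [7–9]. NP-hardness is known for mean-variance and value-at-risk problems [10,11]. Piribauer and Baier [12] proved hardness relative to the positivity problem for linear recurrences, and remarked that they knew no natural undecidable problem for finite MDPs with one reward function and one objective. Automata for expected utility are constructed in [13] when the reciprocal of the discount factor is an integer. Undecidability is well known under partial observation [14], but here the whole history is observed.

Three ingredients of our reduction come from earlier work: pairs of lotteries that detect the sign of an $n$th derivative (cf. [15]), weighted automata that evaluate polynomials in letter counts [16], and the testing of a sign by summing positive parts (cf. [17]). They are joined by Lemma 2.1, which shows that the value of adding one lottery to a suitable menu is positive in a small window of wealth and exactly zero around it. Consequently the reduction needs no formula for the utility.

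We now formulate the problem. The following assumptions hold throughout.

**ASSUMPTION 1.** *The discount factor is $\beta=b/d$, where $b,d$ are coprime integers and $2\le b<d$.*

In particular, every rational $\beta\in(1/2,1)$ is allowed.

**ASSUMPTION 2.** *The utilities $g,h_1,\dots,h_k$ $(k\ge0)$ are continuous on an open interval $D\subset\mathbf R$.*

These objects are fixed and are not part of the input. An *instance* consists of a finite MDP $(S,\{A(i)\},q,r)$, an initial distribution $\nu$ and a vector $\alpha\in\mathbf Q^k$. All transition probabilities $q_{ij}(a)$, rewards $r(i,a,j)$ and initial probabilities are rational. With states $X_t$ and actions $\Delta_t$, the present value is
$$\mathcal B:=\sum_{t=0}^\infty\beta^t r(X_t,\Delta_t,X_{t+1}),$$
and all its possible values are required to lie in $D$. Policies may be randomized and history dependent. We write $h=(h_1,\dots,h_k)$ and $g_\lambda:=g-\lambda\cdot h$.

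**Problem A:** *maximize $E^\nu_\pi g(\mathcal B)$ subject to $E^\nu_\pi h_l(\mathcal B)\le\alpha_l$ $(1\le l\le k)$.*

An instance satisfies the *Slater condition* if some policy meets all constraints strictly. For $\nu(i)>0$, an *optimal first action* at $i$ is an action that some constrained optimal policy chooses with positive probability when $X_0=i$. We call Problem A *unsolvable* if no algorithm returns an optimal first action for every instance satisfying the Slater condition and every such $i$.

A *lottery* is a random variable with finitely many rational values and rational probabilities. We allow transitions to pay lotteries. Recording the last reward in the state reduces this to the model above.

Let $\mathbf N=\{0,1,\dots\}$. For $a=0,1$, let $K_a$ be the set of $e\in\mathbf N$ such that Turing machine $e$ halts on input $e$ with output $a$. These sets are disjoint and recursively enumerable. A *separator* is a function $\chi:\mathbf N\to\{0,1\}$ equal to $a$ on $K_a$ for $a=0,1$. We need two known facts.

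**LEMMA 1.1.** (Davis, Putnam, Robinson and Matiyasevich; see [18].) *For every recursively enumerable $K\subset\mathbf N$ there is an integer polynomial $P(e,x_1,\dots,x_m)$ such that $e\in K$ iff $P(e,x)=0$ for some $x\in\mathbf N^m$.*

**LEMMA 1.2.** (Cf. [19].) *No separator is computable. Moreover, for almost every $\gamma\in(0,\infty)^{k+1}$, no separator is computable with the binary expansion of $\gamma$ as an oracle.*

**PROOF.** If a separator $\chi$ were computable, an index $e$ of $1-\chi$ would lie in $K_{1-\chi(e)}$, which is absurd.

If the second claim failed, one oracle machine would compute separators on a set of $\gamma$ of positive measure, hence on more than $3/4$ of some dyadic cube. Given $e$, simulate it on all finite oracle prefixes until one of the answers $0,1$ has appeared on more than $1/4$ of the cube. This search ends, and its answer agrees at $e$ with some separator. We would thus have a computable separator. ∎

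Section 2 proves the undecidability theorem. Section 3 gives the dichotomy for group decision problems and returns to the exponential case.

## 2. UNDECIDABILITY THEOREM FOR UTILITY-CONSTRAINED MDPS

For a continuous function $u$, an integer $n\ge1$ and $\varepsilon>0$, put
$$\delta^n_\varepsilon u(s):=\sum_{j=0}^n(-1)^{n-j}\binom nj u(s+j\varepsilon).$$
We call $x_0$ a *turning point of order $n$* of $u$ if there are $\rho>0$ and $\sigma\in\{-1,1\}$ such that
$$\begin{aligned}\sigma\,\delta^n_\varepsilon u(s)&>0&&\text{whenever }[s,s+n\varepsilon]\subset(x_0-\rho,x_0),\\ \sigma\,\delta^n_\varepsilon u(s)&<0&&\text{whenever }[s,s+n\varepsilon]\subset(x_0,x_0+\rho).\end{aligned}\tag{2.1}$$
By the mean value theorem, this holds if $u^{(n)}$ has strict opposite signs on the two sides of $x_0$. It holds with $n=2$, without differentiability, if $u$ is strictly convex on one side and strictly concave on the other.

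Through Lemma 2.3, let $u$ be continuous on $\mathbf R$ with a turning point $x_0\in(-\beta,\beta)$ of order $n$. The optimal value at time $t$, accumulated reward $s$ and state $i$ is
$$V_t(s,i):=\sup_\pi E^i_\pi u(s+\beta^t\mathcal B).$$
In the models below, the process almost surely reaches an absorbing state $\mathsf{stop}$ with zero reward, and makes at most three decisions on the way. Optimal values and policies are therefore obtained by averaging and maximizing backwards.

Let $Y^\pm$ take the value $j\in\{0,\dots,n\}$ with probability $2^{1-n}\binom nj$ for those $j$ with $\sigma(-1)^{n-j}=\pm1$. Then
$$\psi_\varepsilon(s):=Eu(s+\varepsilon Y^+)-Eu(s+\varepsilon Y^-)=2^{1-n}\sigma\,\delta^n_\varepsilon u(s).$$
For signs $\omega,\omega'$, let the lottery $Z^{\omega\omega'}$ be the equal mixture of $Y^\omega-(n+2)$ and $Y^{\omega'}+2$.

The state $\mathsf{menu}^-$ has two actions, paying $Z^{++}$ and $Z^{--}$. The state $\mathsf{menu}^+$ has these two actions and a third, paying $Z^{+-}$. All of them lead to $\mathsf{stop}$. For $\varepsilon=\beta^t$, define
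$$\varphi_\varepsilon(s):=V_t(s,\mathsf{menu}^+)-V_t(s,\mathsf{menu}^-)\ge0.$$

**LEMMA 2.1.** *Suppose that $|s-x_0|+(n+2)\varepsilon<\rho$. Then*

(i) *$\varphi_\varepsilon(s)>0$ if $|s-x_0|\le\varepsilon$;*

(ii) *$\varphi_\varepsilon(s)=0$ if $|s-x_0|>(n+2)\varepsilon$.*

**PROOF.** Comparing $Z^{+-}$ with $Z^{--}$ and with $Z^{++}$ gives
$$\varphi_\varepsilon(s)=\tfrac12\Big(\min\big\{\psi_\varepsilon(s-(n+2)\varepsilon),\,-\psi_\varepsilon(s+2\varepsilon)\big\}\Big)^+ .$$
The two entries use the intervals $[s-(n+2)\varepsilon,s-2\varepsilon]$ and $[s+2\varepsilon,s+(n+2)\varepsilon]$. In case (i), the first lies to the left of $x_0$ and the second to the right, so both entries are positive by (2.1). In case (ii), both lie on the same side of $x_0$, so one entry is negative. ∎

We next build a model that evaluates polynomials. Let $\mathcal M$ be the set of monomials in $x_1,\dots,x_m$ up to some fixed total degree. With $\mathbf e_j$ the $j$th unit vector, define nonnegative integers $c_j(\mu,\mu')$ by
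$$\mu(x+\mathbf e_j)=\sum_{\mu'\in\mathcal M}c_j(\mu,\mu')\,\mu'(x).\tag{2.2}$$
Choose a rational $\theta>0$ with $\theta\big(1+\sum_{j,\mu'}c_j(\mu,\mu')\big)\le1/2$ for all $\mu\in\mathcal M$, and an integer $L$ with
$$\tau:=\beta^L<\frac1{2m+2n+6}.\tag{2.3}$$

Let $p=\sum_{\mu\in\mathcal M}p_\mu\mu$ be a nonzero integer polynomial, and put $\|p\|=\sum_\mu|p_\mu|$. We add the following states. Rewards not mentioned are zero.

(a) The state $(\mu,\pm)$ has one action. For each $j$ and $\mu'$, with probability $\theta c_j(\mu,\mu')$ it pays $j$ at once and arrives at $(\mu',\pm)$ after $L$ steps. If $\mu=1$, then with probability $\theta$ it arrives at $\mathsf{menu}^\pm$ after $L$ steps. With the remaining probability it moves to $\mathsf{stop}$. Auxiliary states provide the delays.

(b) The state $\mathsf{test}^-_p$ has one action, which moves to $(\mu,-\operatorname{sign}p_\mu)$ with probability $|p_\mu|/\|p\|$. The state $\mathsf{test}^+_p$ has this action and a second one, which moves to $(\mu,\operatorname{sign}p_\mu)$ with probability $|p_\mu|/\|p\|$.

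(c) The state $\mathsf{walk}^\pm_p$ has one action. With probability $1/2$ it stays and pays a uniformly distributed integer in $[-d^2,d^2]$. With probability $1/2$ it moves to $\mathsf{test}^\pm_p$.

All present values in this model lie in $[-R,R]$, where $R:=\max\{d^2,m,n+2\}/(1-\beta)$.

**LEMMA 2.2.** *For $N\ge1$, every integer multiple $x$ of $d^{1-N}$ in $[-1,1]$ has the form $\sum_{j<N}z_j\beta^j$ with integers $|z_j|\le d^2$.*

**PROOF.** Let $j\ge1$. Since $b^j$ is invertible modulo $d$, any multiple of $d^{-j}$ becomes a multiple of $d^{1-j}$ after subtracting $z_j\beta^j$ for a suitable $z_j\in\{0,\dots,d-1\}$. Starting from $x$, do this for $j=N-1,\dots,1$. What remains is an integer $z_0$ with $|z_0|\le1+(d-1)\beta/(1-\beta)\le d^2$. ∎

**LEMMA 2.3.** *The number $\Gamma(p):=V_1(0,\mathsf{walk}^+_p)-V_1(0,\mathsf{walk}^-_p)$ is nonnegative. It is positive iff $p(x)>0$ for some $x\in\mathbf N^m$.*

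**PROOF.** For a possibly empty word $w$ over $\{1,\dots,m\}$, let $|w|$ be its length, let $\#w\in\mathbf N^m$ be its vector of letter counts, and put
$$y_w:=\sum_{j=1}^{|w|}w_j\tau^{j-1}\in[0,2m].$$
Iterating (2.2) shows that the probability of paying the letters of $w$ from $(\mu,\pm)$ and then entering the menu is $\theta^{|w|+1}$ times the constant term of $\mu(x+\#w)$. That term is $\mu(\#w)$.

Runs that miss the menu contribute equally to $V_t(s,(\mu,+))$ and $V_t(s,(\mu,-))$. Hence, at time $t-1$, the advantage of the second action at $\mathsf{test}_p^+$ over the first is
$$G_t(s)=\frac1{\|p\|}\sum_w\theta^{|w|+1}\,p(\#w)\,\varphi_{\varepsilon_w}(s+\beta^ty_w),\qquad \varepsilon_w:=\beta^t\tau^{|w|+1}.\tag{2.4}$$
This series converges absolutely, being a finite linear combination of expectations of bounded functions. We obtain
$$V_{t-1}(s,\mathsf{test}^+_p)-V_{t-1}(s,\mathsf{test}^-_p)=G_t(s)^+.$$
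Thus $\Gamma(p)$ is an average, with positive weights, of $G_t(s)^+$ over the pairs $(t,s)$ produced by the walk. In particular $\Gamma(p)\ge0$. If $p\le0$ on $\mathbf N^m$, every term of (2.4) is nonpositive, and $\Gamma(p)=0$.

Now fix a word $w$ with $p(\#w)>0$. If the walk stays for $N$ steps, then $t=N+3$. By Lemma 2.2, $s$ can then be any multiple of $\beta d^{1-N}$ in $[-\beta,\beta]$. Since $b\ge2$, this mesh is $o(\beta^t)$. So for every large $t$ the walk produces, with positive probability, an $s$ such that
$$|s+\beta^ty_w-x_0|\le\varepsilon_w.\tag{2.5}$$
Take $t$ so large that also $\beta^t(2m+n+3)<\rho$. Then Lemma 2.1 applies to every term of (2.4), and the term of $w$ is positive.

Let $v\ne w$ and $\ell=\min\{|v|,|w|\}$. After padding with zeros, the two words first differ at a position at most $\ell+1$. By (2.3),
$$|y_v-y_w|\ge\tau^\ell\Big(1-\frac{m\tau}{1-\tau}\Big)\ge\frac{\tau^\ell}2.$$
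Together with (2.5) and (2.3), this gives
$$|s+\beta^ty_v-x_0|\ge\beta^t\tau^\ell\big(\tfrac12-\tau\big)>(n+2)\beta^t\tau^{\ell+1}\ge(n+2)\varepsilon_v.$$
So the term of $v$ vanishes. Hence $G_t(s)>0$ and $\Gamma(p)>0$. ∎

To pass to Problem A, we use the following condition.

**TURNING CONDITION.** *The functions $1,g,h_1,\dots,h_k$ are linearly independent on $D$, and $g_\lambda$ has a turning point in $D$ for every $\lambda$ in some nonempty open set $\Lambda\subset(0,\infty)^k$.*

For $k=0$ this means that $g$ has a turning point. The next lemma lets us force the Lagrange multiplier into $\Lambda$ using rational data only.

**LEMMA 2.4.** *Let $k\ge1$ and assume the Turning Condition. There are $\lambda\in\Lambda$ and lotteries $W_0,\dots,W_k$ with values in $D$ such that $Eg_\lambda(W_j)$ does not depend on $j$, and the vectors $Eh(W_j)$ are the vertices of a $k$-dimensional simplex $\Sigma$.*

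**PROOF.** By linear independence, the convex hull of $\{(h(x),g(x)):x\in D\}$ has interior points in $\mathbf R^{k+1}$. By continuity, the vectors $(Eh(W),Eg(W))$ of lotteries are dense in it.

Fix $\lambda^0\in\Lambda$. Choose $k+1$ interior points on the graph of an affine function with gradient $\lambda^0$, with affinely independent projections to $\mathbf R^k$. Replace them by sufficiently close vectors of lotteries. The projections remain affinely independent, and the affine function through the new points has a gradient $\lambda\in\Lambda$. ∎

We can now prove the main theorem.

**THEOREM 2.1.** *Under Assumptions 1 and 2 and the Turning Condition, Problem A is unsolvable. More precisely, there is a computable sequence of instances $I_e$ $(e\in\mathbf N)$ with the following properties.*

(i) *They satisfy the Slater condition and differ only in their transition probabilities.*

(ii) *They have a state $o$ with $\nu(o)>0$ and $A(o)=\{0,1\}$, at which $a$ is an optimal first action in $I_e$ iff $e\notin K_{1-a}$.*

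**PROOF.** Take $\lambda$, $W_j$ and $\Sigma$ from Lemma 2.4; if $k=0$, read $g_\lambda=g$. Let $x^*$ be a turning point of $g_\lambda$, of order $n$.

By Lemma 1.1, choose polynomials $P_0,P_1$ for $K_0,K_1$ with a common number $m$ of unknowns, and put
$$p_a(x):=1-2P_a(e,x)^2.$$
This polynomial is nonzero, and it takes a positive value on $\mathbf N^m$ iff $e\in K_a$. Its degree is bounded independently of $e$, so one choice of $\mathcal M,\theta,L,R$ serves for all $e$.

Choose rationals $c$ and $\kappa>0$ with $|x^*-c|<\kappa\beta$ and $J:=[c-\kappa R,c+\kappa R]\subset D$. Let $u(y)=g_\lambda(c+\kappa y)$ on $[-R,R]$, extended continuously to $\mathbf R$. Then $u$ has a turning point in $(-\beta,\beta)$.

Form the models above for $p_0$ and $p_1$, and multiply their rewards by $\kappa$. Add a state $o$ at which action $a$ pays $c$ and moves to $\mathsf{walk}^+_{p_a}$ or $\mathsf{walk}^-_{p_{1-a}}$, each with probability $1/2$. All present values from $o$ lie in $J$. If $Q(a)$ is the largest expectation of $g_\lambda(\mathcal B)$ from $o$ with first action $a$, then
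$$Q(0)-Q(1)=\tfrac12\big(\Gamma(p_0)-\Gamma(p_1)\big).$$
By Lemma 2.3 and the disjointness of $K_0$ and $K_1$,
$$a\text{ maximizes }Q\iff e\notin K_{1-a}.\tag{2.6}$$
For $k=0$, taking $\nu(o)=1$ proves (i) and (ii).

For $k\ge1$, add a state $o'$ whose actions pay $W_0,\dots,W_k$ and lead to $\mathsf{stop}$. Choose a rational $\alpha$ in the interior of $\Sigma$. Then choose a rational $\eta\in(0,1)$ so small that
$$\frac{\alpha-\eta z}{1-\eta}\in\operatorname{int}\Sigma\qquad\text{for all }z\in\operatorname{conv}h(J).$$
Put $\nu(o)=\eta$ and $\nu(o')=1-\eta$. None of these choices depends on $e$.

Whatever policy is used from $o$, a suitable randomization at $o'$ gives $E^\nu_\pi h(\mathcal B)=\alpha$. Another randomization gives strict inequalities, so the Slater condition holds.

Every feasible policy satisfies
$$E^\nu_\pi g(\mathcal B)=E^\nu_\pi g_\lambda(\mathcal B)+\lambda\cdot E^\nu_\pi h(\mathcal B)\le\eta\max_aQ(a)+(1-\eta)Eg_\lambda(W_0)+\lambda\cdot\alpha.$$
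Any $g_\lambda$-optimal policy from $o$, completed at $o'$ so that $E^\nu_\pi h(\mathcal B)=\alpha$, attains equality. Conversely, equality forces $g_\lambda$-optimality from $o$. Thus the optimal first actions at $o$ are exactly the maximizers of $Q$, and (2.6) gives (ii).

The construction uses finitely many fixed rational constants, so $e\mapsto I_e$ is computable. An algorithm returning an optimal first action at $o$ would compute a separator, contrary to Lemma 1.2. ∎

**COROLLARY 2.1.** *Under Assumption 1, let $k=1$ and let $g,h_1\in C^2(D)$ have positive derivatives. If $g$ is not an affine function of $h_1$, then Problem A is unsolvable.*

**PROOF.** The functions $1,g,h_1$ are linearly independent. The ratio $g'/h_1'$ is positive, nonconstant and $C^1$, so it is strictly monotone on some open interval. Let $\Lambda$ be the image of that interval. For $\lambda\in\Lambda$, the derivative $g_\lambda'=h_1'\,(g'/h_1'-\lambda)$ changes sign strictly. ∎

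**COROLLARY 2.2.** *Under Assumption 1, let $k=0$. If $g$ is continuous, and is strictly convex on one side of some point and strictly concave on the other side near that point, then Problem A is unsolvable.*

**PROOF.** That point is a turning point of order two. ∎

**COROLLARY 2.3.** *Under Assumption 1, let $1,g,h_1,\dots,h_k$ be real analytic and linearly independent on $D$. If $g_\lambda^{(n)}$ takes both signs for some $\lambda\ge0$ and $n\ge1$, then Problem A is unsolvable.*

**PROOF.** Taking both signs is an open condition on $\lambda$. An analytic function that takes both signs changes sign at an isolated zero. ∎

For example, the unconstrained problem is unsolvable for the increasing, strictly concave utility $-\log(1+e^{-x})$, whose third derivative changes sign at $0$.

## 3. CHARACTERIZATION OF THE SOLVABLE GROUP DECISION PROBLEMS

Consider a group of $k+1$ members. Member $l$ has the utility $v_l(x):=u_l(\gamma_lx)$, where $\gamma_l>0$ is a personal scale of wealth.

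**Problem B:** *maximize $E^\nu_\pi v_0(\mathcal B)$ subject to $E^\nu_\pi v_l(\mathcal B)\ge\alpha_l$ $(1\le l\le k)$.*

This is Problem A with $g=v_0$, $h_l=-v_l$ and thresholds $-\alpha_l$. Algorithms may now read the binary expansion of $\gamma=(\gamma_0,\dots,\gamma_k)$ from an oracle.

**ASSUMPTION 3.** *Each $u_l$ is real analytic on $\mathbf R$, is not a polynomial, and is normalized so that $u_l(0)$ is rational. The map $(n,x)\mapsto u_l^{(n)}(x)$ is computable.*

**UNANIMITY CONDITION.** *For every $n\ge1$ there is $\sigma_n\in\{-1,1\}$ such that $\sigma_nu_l^{(n)}\ge0$ on $\mathbf R$ for all $l$.*

Under Assumption 3 these inequalities are automatically strict. Indeed, $u_l^{(n+1)}$ has one sign and isolated zeros, so $u_l^{(n)}$ is strictly monotone and cannot vanish without changing sign.

An exact algorithm must recognize ties. The next lemma does this by an argument with invariant spaces of relations, of a kind familiar from Mahler's method (cf. [20]).

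**LEMMA 3.1.** *In a Markov chain on $\{1,\dots,N\}$ with rational transition probabilities and rewards, let $\mu_i$ be the law of $\mathcal B$ from $i$. One can compute a rational basis of $\mathcal N:=\{c\in\mathbf R^N:\sum_ic_i\mu_i=0\}$.*

**PROOF.** The column vector $F$ with $F_i(\xi)=\int e^{\xi x}\mu_i(dx)$ satisfies
$$F(\xi)=M(\xi)F(\beta\xi),\qquad M_{ij}(\xi)=q_{ij}e^{\xi r(i,j)}.\tag{3.1}$$
Since $I-\beta^nM(0)$ is invertible for $n\ge1$, all moments are rational and computable. Let $\mathcal N_n$ be the space of $c$ for which the moments of $\sum_ic_i\mu_i$ of orders $0,\dots,n$ vanish. These computable rational spaces decrease, and equal $\mathcal N$ for large $n$.

It suffices to give checkable certificates for membership of a rational vector in $\mathcal N$. We can then search in parallel until a basis of some $\mathcal N_n$ is certified.

Let $\mathcal K=\bigcup_{j\ge1}\mathbf Q(e^{\xi/j})$, and let $\mathcal O$ consist of its elements that are regular at $\xi=0$. Identities in the field $\mathcal K$ are decidable, and both sets are invariant under $\xi\mapsto\beta^{\pm1}\xi$. A *certificate* for $c$ consists of matrices $C,H$ over $\mathcal O$ and an integer $n_0\ge0$ such that $c$ is a row of $C$ and
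$$C(\xi)M(\xi)=H(\xi)C(\beta\xi),\qquad\beta^{n_0}\|H(0)\|_\infty<1,\qquad C(\xi)F(\xi)=O(\xi^{n_0}).$$
These conditions can be checked.

Given a certificate, $G:=CF$ satisfies $G(\xi)=H(\xi)G(\beta\xi)$. A first nonzero Taylor coefficient $G_n$ would have $n\ge n_0$ and $G_n=\beta^nH(0)G_n$, which is impossible. So $G=0$ and $c\in\mathcal N$.

Conversely, let $0\ne c\in\mathcal N$ be rational, and let $\mathcal R=\{z\in\mathcal K^N:zF=0\}$. Take a matrix whose rows form a basis of $\mathcal R$, and select a maximal minor of least order at $0$. Multiply the matrix by the inverse of the corresponding submatrix. By Cramer's rule the result has entries in $\mathcal O$. It contains an identity block, so its rows generate $\mathcal R\cap\mathcal O^N$ over $\mathcal O$.

Append the row $c$ to obtain $C$. By (3.1), every row of $(CM)(\xi/\beta)$ lies in $\mathcal R\cap\mathcal O^N$, and this provides $H$. Since $CF=0$, any large $n_0$ completes the certificate. ∎

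The following lemma adapts Jaquette's moment optimality [4,5] to the signs $\sigma_n$ and makes it effective.

**LEMMA 3.2.** *Suppose Assumption 3 and the Unanimity Condition hold. From an instance and the oracle $\gamma$ one can compute a time $T$ and a deterministic stationary policy $f$ such that switching from any policy to $f$ at time $T$ decreases no member's expected utility.*

**PROOF.** Given $f$, let $\mathcal B_{i,a}$ be the present value from $i$ when $a$ is used first and $f$ afterwards, and let $\mathcal B_i=\mathcal B_{i,f(i)}$. Call $f$ *good* if, for every $(i,a)$, either these two variables have the same law, or
$$\sigma_n(E\mathcal B_i^n-E\mathcal B_{i,a}^n)>0\tag{3.2}$$
at the first order $n$ at which their moments differ.

To see that a good policy exists, put $m_0=1$ and $A_0(i)=A(i)$. For $n\ge1$, let $m_n$ be the unique solution of
$$\sigma_nm_n(i)=\max_{a\in A_{n-1}(i)}\sigma_n\sum_jq_{ij}(a)\sum_{\ell=0}^n\binom n\ell r(i,a,j)^{n-\ell}\beta^\ell m_\ell(j).$$
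This is a fixed-point equation for a contraction of modulus $\beta^n$. Let $A_n(i)$ be the set of maximizers, and choose $f(i)\in\bigcap_nA_n(i)$. By induction, $E\mathcal B_i^n=m_n(i)$. An action in $A_{n-1}(i)\setminus A_n(i)$ gives the same first $n-1$ moments and satisfies (3.2). An action in every $A_n(i)$ gives the same law. Thus $f$ is good.

By Lemma 3.1, goodness is decidable, so a good $f$ can be found. Let $R'$ be a rational upper bound for $\max|r|/(1-\beta)$. In case (3.2), Taylor's formula gives, for $|s|\le R'$ and $0<\varepsilon\le1$,
$$\begin{aligned}Ev_l(s+\varepsilon\mathcal B_i)-Ev_l(s+\varepsilon\mathcal B_{i,a})\ge{}&\frac{\varepsilon^n}{n!}\,|E\mathcal B_i^n-E\mathcal B_{i,a}^n|\,\min|v_l^{(n)}|\\&-\frac{2(\varepsilon R')^{n+1}}{(n+1)!}\max|v_l^{(n+1)}|.\end{aligned}$$
The extrema are taken over $[-2R',2R']$. They are computable from $\gamma$, and the minimum is positive. We can therefore compute $T$ such that the left side is nonnegative for all $i,a,l$, all $|s|\le R'$ and all $\varepsilon\le\beta^T$.

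Hence, for $t\ge T$, switching to $f$ at time $t$ is at least as good for every member as switching at time $t+1$. Letting the switching time tend to infinity proves the lemma. ∎

**THEOREM 3.1.** *Suppose Assumptions 1 and 3 hold.*

(i) *If the Unanimity Condition holds, there is an oracle algorithm that, for almost every $\gamma$, solves every instance of Problem B. It decides feasibility and, for a feasible instance, returns an optimal mixture of at most $k+1$ deterministic policies that are stationary from some time on. The weights are positive and computable from $\gamma$.*

(ii) *If the Unanimity Condition fails, then for almost every $\gamma$ Problem B is unsolvable, even with the oracle $\gamma$.*

**PROOF.** (i) Compute $T$ and $f$ by Lemma 3.2. Only finitely many deterministic policies $\pi_j$ follow $f$ from time $T$ on, and every randomized policy that does so is equivalent to a mixture of them. With $U_{lj}=E^\nu_{\pi_j}v_l(\mathcal B)$, Problem B becomes
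$$\text{maximize }\sum_jU_{0j}x_j\quad\text{subject to}\quad\sum_jx_j=1,\quad\sum_jU_{lj}x_j-y_l=\alpha_l\ \ (1\le l\le k),\quad x,y\ge0.\tag{3.3}$$
This linear program has $k+1$ independent equations and a compact feasible set. By Cramer's rule, feasibility, an optimal basis and its positive weights can be found from the signs of the minors of the augmented matrix, including the objective row. These minors are computable from $\gamma$, so it remains to decide which of them vanish.

By keeping histories up to time $T$, we can represent all the $\pi_j$ in one finite chain, together with an absorbing state of zero reward. Lemma 3.1 then yields a basis $\mu_0,\mu_1,\dots,\mu_N$ for the span of their laws and the unit mass $\mu_0$ at $0$. It also yields the rational coordinates of each law in this basis. Put
$$Z_{li}(\gamma_l):=\int u_l(\gamma_lx)\,\mu_i(dx),\qquad1\le i\le N.$$
Since $u_l(0)$ is rational, each minor is an explicit rational polynomial in the $Z_{li}$, of degree at most one in each group $(Z_{l1},\dots,Z_{lN})$.

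For fixed $l$, the analytic functions $1,Z_{l1},\dots,Z_{lN}$ are linearly independent. Indeed, suppose that $\sum_{i\ge1}c_iZ_{li}$ is constant. Differentiating at $\gamma_l=0$ and using $u_l^{(n)}(0)\ne0$ shows that all moments of positive order of $\sum_{i\ge1}c_i\mu_i$ vanish. This compactly supported measure is then a multiple of $\mu_0$, so $c=0$.

Products of these functions in the separate variables $\gamma_0,\dots,\gamma_k$ are therefore linearly independent. So a minor whose polynomial is nonzero is a nonzero analytic function of $\gamma$, and vanishes only on a null set. Over all instances, times $T$, policies $f$ and computed bases, only countably many such functions occur. Outside the union of their zero sets, a minor vanishes iff its polynomial is zero. This is decided symbolically, and the signs of the other minors are found by approximation.

(ii) Fix an order $n$ at which the Unanimity Condition fails. Since no $u_l$ is a polynomial, there are distinct $n_0,\dots,n_k\ge n$ with $u_l^{(n_l)}(0)\ne0$. The polynomial
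$$\det\big(u_l^{(n_j)}(0)\,\gamma_l^{n_j}\big)_{l,j}$$
is nonzero, because the coefficient of $\prod_l\gamma_l^{n_l}$ is nonzero. Off its zero set, $v_0^{(n)},\dots,v_k^{(n)}$ are linearly independent, and hence so are $1,v_0,\dots,v_k$.

For such $\gamma$, consider the probability vectors $w$ for which $\sum_lw_lv_l^{(n)}$ is everywhere nonnegative, and those for which it is everywhere nonpositive. These two closed sets are disjoint, by linear independence. Neither contains all vertices of the simplex, by the choice of $n$. Since the simplex is connected, they do not cover it.

Their complement is relatively open, so it contains a vector $w$ with positive entries. The hypothesis of Corollary 2.3 holds with $\lambda_l=w_l/w_0$, and Theorem 2.1 supplies the instances $I_e$. An oracle algorithm for Problem B would therefore compute a separator from $\gamma$. By Lemma 1.2, this is possible only on a null set. ∎

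Consider finally the exponential utilities of [1], namely $h_\delta(x)=\operatorname{sign}(\delta)e^{\delta x}$ for $\delta\ne0$ and $h_0(x)=x$. Under Assumption 1 we obtain three conclusions.

- The problem posed in [1], to maximize $Eh_{\delta_1}(\mathcal B)$ subject to $Eh_{\delta_2}(\mathcal B)\le\alpha$, is unsolvable for every pair $\delta_1\ne\delta_2$, by Corollary 2.1.
- The group problem with distinct nonzero sensitivities $\delta_0,\dots,\delta_k$ is unsolvable whenever both signs occur. Indeed, $\sum_lh_{\delta_l}''$ is positive near $+\infty$ and negative near $-\infty$, so Corollary 2.3 applies.
- If all members are risk averse, or all are risk seeking, Theorem 3.1(i) solves the group problem for almost every vector of sensitivities, given as an oracle.

The negative results concern exact optimality and do not exclude the computation of $\varepsilon$-optimal policies. The discount factors $1/2,1/3,\dots$ and the exceptional scales in Theorem 3.1 are not settled here.
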